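# Analyzing Glauber Dynamics on Lozenge Tilings Without an Auxiliary Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randall and Tetali showed that the single site Markov chain on lozenge tilings mixes in $O(N^4\log N+N^3\log N\log(1/\epsilon))$ steps, where $N$ is the area of the convex hull of the region. Their proof, like the later proof by censoring, analyzes a non-local chain and then transfers the result to the local one.

We give a short direct proof, which yields the stronger bound $O(N^3\log(N/\epsilon))$. It applies to every tileable simply connected region, and to any other region whose tilings are connected by single site moves. The idea is that the expected gap between the highest and lowest trajectories of the local chain is a subsolution of a one-dimensional heat equation.

## 1 Introduction

Random lozenge tilings are a basic model of random surfaces, and they are commonly generated by running a Markov chain. The simplest such chain, the *Glauber dynamics*, picks a unit hexagon and rotates the tiles inside it whenever it is covered by three lozenges. This chain is monotone, but the volume between two coupled surfaces can grow in expectation, so the obvious coupling argument fails.

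Luby, Randall and Sinclair [7] avoided this obstacle by adding non-local "tower moves," and Wilson [13] sharpened the analysis of their chain. Randall and Tetali [11, Theorem 5] then applied the comparison theorem of Diaconis and Saloff-Coste [4] to return to the Glauber dynamics. They obtained the mixing time bound

$$O\big(N^4\log N+N^3\log N\log(1/\epsilon)\big) \tag{1}$$

for a region whose convex hull has area $N$. It is implicit in their statement that the local moves connect the tilings, as they do in simply connected regions.

A second proof of rapid mixing is due to Caputo, Martinelli, Simenhaus and Toninelli [2]; see also [3, Theorem 4.3], and Martinelli and Sinclair [8] for a related model. It also starts from a non-local chain, but makes the transfer using the censoring inequality of Peres and Winkler [9]. In continuous time it gives $O(L^4\log^2L)$ for simply connected regions of diameter $L$. Nearly optimal bounds $L^{2+o(1)}$ are known for special boundary conditions [3, 6], and recently for the hexagon [1], by much longer arguments.

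In this note we prove (1), in the stronger form $O(N^3\log(N/\epsilon))$, for all tileable regions that are simply connected or whose tilings are connected by local moves. We use no second chain, no eigenvalues and no censoring. Although the volume between two coupled surfaces can drift upward from particular pairs of states, we only need its drift averaged over the law of the two extreme trajectories. The difference of their distributions is an increasing function of the tiling, and this lets us bound the averaged drift by a curvature term. One summation by parts then finishes the proof.

Several ingredients are borrowed, although we prove everything we use. Height functions go back to Thurston [12], and the coupling of extreme states is that of Propp and Wilson [10]. Monotonicity of the time $t$ distribution is used in [9] and by Fill and Kahn [5]. Lemma 2 is a form of the computation behind tower moves [7, 13], and the use of concave weights across the region is Wilson's idea [13]. Our contribution is to combine them in an inequality for the local chain itself (Proposition 4), which we have not found in the literature.

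Section 2 records the facts we need about monotone chains. Section 3 proves the theorem, and Section 4 compares the proof with the earlier ones.

## 2 Monotonicity and mixing rates

Let $P$ be a symmetric transition matrix on a finite set $\Omega$, so that the uniform distribution $\pi$ is stationary. Put

$$\Delta(t)=\max_{x}\frac12\sum_y|P^t(x,y)-\pi(y)|,\qquad \tau(\epsilon)=\min\{t:\Delta(t')\le\epsilon\text{ for all }t'\ge t\}.$$

Suppose that $\Omega$ is partially ordered, with a greatest element $\top$ and a least element $\bot$. Suppose also that a step of $P$ can be performed by applying a random order-preserving map $\Omega\to\Omega$. Using the same maps for all starting states couples all the trajectories. Let $X_t$ and $Y_t$ be those started from $\top$ and $\bot$. For $F:\Omega\to\mathbb R$ write

$$\langle F\rangle_t=\mathrm E\,[F(X_t)-F(Y_t)]=\sum_x f_t(x)F(x),\qquad f_t(x)=P^t(\top,x)-P^t(\bot,x).$$

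Note that $\langle F\rangle_{t+1}=\langle PF\rangle_t$. The words *increasing* and *decreasing* are meant in the weak sense.

**Proposition 1** *For every $t\geq 0$:*

*(i) $\Delta(t)\le\Pr(X_t\ne Y_t)$;*

*(ii) $\langle F\rangle_t\ge0$ if $F$ is increasing, and $\langle F\rangle_t\le0$ if $F$ is decreasing;*

*(iii) $f_t$ is increasing.*

**Proof.** Every trajectory lies between $Y_t$ and $X_t$, including one started from $\pi$. This gives (i) and (ii). By symmetry, $f_t(x)=P^t(x,\top)-P^t(x,\bot)$. Raising $x$ can only raise its trajectory, which makes the first probability larger and the second smaller. This gives (iii). □

## 3 Lozenge tilings

A *region* $R$ is a finite union of triangles of the triangular lattice. We draw one family of edges vertically and call the other edges *slanted*. Areas are counted in triangles. A vertex is *interior* if all six triangles around it lie in $R$, and the other vertices of $R$ are *boundary* vertices. A lozenge is a pair of triangles sharing an edge, and it *covers* that edge. Let $\Omega$, assumed nonempty, be the set of lozenge tilings of $R$.

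A *flip* rotates three lozenges that fill the hexagon around an interior vertex. The Glauber dynamics $P$ performs each available flip with probability $1/(2n)$ and otherwise stays put. Here $n$ may be any number between the area of $R$ and the area $N$ of its convex hull, which covers either reading of the normalization in [11]. There are at most $n/2$ interior vertices, so $P$ is a well-defined symmetric transition matrix.

Until Section 3.3 we take $R$ to be simply connected.

**• height functions**

Given a tiling, assign an increment to each edge of $R$, traversed upward:

| | covered | not covered |
|---|---|---|
| slanted edge | $+1$ | $-1$ |
| vertical edge | $-2$ | $0$ |

An assignment of these values is consistent around a triangle exactly when one of its three edges is covered. So the increments of a tiling are those of an integer function $h$ on the vertices, which we normalize to be $0$ at a fixed boundary vertex. Boundary edges are never covered, so the boundary values of $h$ do not depend on the tiling. Conversely, a function with these boundary values comes from a unique tiling provided that

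$$h\text{ changes by }\pm1\text{ along slanted edges, and by }0\text{ or }-2\text{ up vertical edges.}$$

We identify tilings with their height functions and order them pointwise. A flip is exactly a change of $h$ by $\pm2$ at one interior vertex.

The parity of $h(v)$ does not depend on the tiling. Given the parities, each edge constraint just confines a difference of heights to an interval. Hence $\Omega$ is closed under pointwise maximum and minimum, and it has extreme elements $\top$ and $\bot$.

To perform a step of $P$, choose each pair (interior vertex $v$, sign) with probability $1/(2n)$, and change $h(v)$ by $2$ with that sign if the result lies in $\Omega$. These maps preserve order. Indeed, if $h\le g$, raising at $v$ could break the order only if $h(v)=g(v)$ and $h$ moves while $g$ does not. But then $g+2\mathbf 1_v=\max(g,h+2\mathbf 1_v)$ lies in $\Omega$, so $g$ does move. Lowering is symmetric. Thus Proposition 1 applies.

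**• chords and beads**

Number the vertical lattice lines $0,1,\dots,W$ from the left end of $R$ to the right end. A *chord* is a vertical path $v_0,v_1,\dots,v_k$, listed upward, with $k\ge2$, whose two ends are boundary vertices and whose other vertices are interior. Each interior vertex lies on exactly one chord. If there are no interior vertices then there is only one tiling, so we assume there are some, and let $H$ be the largest length $k$ of a chord.

Join a longest chord to a point of $R$ on line $0$ and to a point of $R$ on line $W$. The two resulting triangles have total area $HW$ in our units, so

$$HW\le N. \tag{2}$$

Fix a chord. For $1\le i\le k$, let $\ell_i$ and $r_i$ be the third vertices of the triangles to the left and right of the edge $v_{i-1}v_i$. The three sequences $h(v_i)$, $h(\ell_i)$, $h(r_i)$ are decreasing in $i$, since consecutive vertices are joined by vertical edges of $R$. In particular

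$$I_a=\{i: h(\ell_i)=h(r_i)=a\}$$

is an interval, possibly empty, for every $a$.

For each $a\in\{h(v_0)-1,\,h(v_0)-3,\dots,h(v_k)+1\}$ there is a unique index $z$ with $h(v_{z-1})=a+1$ and $h(v_z)=a-1$. We say that the *bead* $a$ of this chord is at position $z$; it is the lozenge covering $v_{z-1}v_z$. The set of bead labels does not depend on the tiling. Necessarily $z\in I_a$, and we write $I_a=\{m,\dots,M\}$. For a bead $b$, these three functions of the tiling are denoted $z_b,m_b,M_b$.

The height at an interior vertex $v_i$ can be raised from $a-1$ to $a+1$ exactly when its four slanted neighbors have height $a$, $h(v_{i-1})=a+1$ and $h(v_{i+1})=a-1$. This says that bead $a$ is at position $i$ and that $i+1\in I_a$. Therefore:

> The flips on a chord are exactly the moves of one bead $b$ by one step within $\{m_b,\dots,M_b\}$. An upward move raises the tiling, and these moves leave $m_b$ and $M_b$ unchanged.

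### 3.1 Comparing curvature with drift

Define the *curvature* at the $i$th edge of a chord by

$$\kappa_i=h(v_{i-1})+h(v_i)-h(\ell_i)-h(r_i).$$

Up to a boundary term, the total curvature measures how far the beads are from the centers of their intervals.

**Lemma 2** *For each chord there is a decreasing function $B$ on $\Omega$ such that*

$$\sum_{i=1}^k\kappa_i=2\sum_b(2z_b-m_b-M_b)+B,$$

*where $b$ runs over the beads of the chord.*

**Proof.** If $h(\ell_i)\ne h(r_i)$, then $h(v_{i-1})$ and $h(v_i)$ both equal the average of these two numbers, and $\kappa_i=0$. Every other index lies in some $I_a$, with $a$ of opposite parity to $h(v_0)$.

Suppose $h(v_k)<a<h(v_0)$, so that $a$ is a bead. On $I_a$ the curvature is $2$ for $i<z$, is $0$ for $i=z$, and is $-2$ for $i>z$. These terms sum to $2(z-m)-2(M-z)=2(2z-m-M)$.

If $a<h(v_k)$ then $\kappa_i=2$ on $I_a$, and if $a>h(v_0)$ then $\kappa_i=-2$ on $I_a$. Since $h(\ell_i)$ and $h(r_i)$ always lie in $[h(v_k)-1,\,h(v_0)+1]$, these indices contribute

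$$B=2\,\#\{i: h(\ell_i),h(r_i)<h(v_k)\}-2\,\#\{i: h(\ell_i),h(r_i)>h(v_0)\}.$$

The boundary heights $h(v_0)$ and $h(v_k)$ are constants, so $B$ is decreasing. □

A flip only detects whether a bead is at an end of its interval. Accordingly, put

$$D_b=\mathbf 1\{z_b=M_b\}-\mathbf 1\{z_b=m_b\}.$$

The displacement $2z_b-m_b-M_b$ is not bounded pointwise by a positive multiple of $D_b$, but it is after averaging.

**Lemma 3** *For every bead $b$ and every $t\geq 0$,*

$$\langle 2z_b-m_b-M_b\rangle_t\le\frac{H^2}{4}\langle D_b\rangle_t .$$

**Proof.** Partition $\Omega$ into classes of tilings that differ only by sliding $b$. Each class has the form $h_m<h_{m+1}<\dots<h_M$, where the subscript is the position of $b$. By Proposition 1(iii), $\phi(z)=f_t(h_z)$ is increasing in $z$.

Let $s=M-m+1\le H$. The coefficients $2z-m-M$ sum to zero, and the positive ones sum to $(s-1)+(s-3)+\dots\le s^2/4$. Hence

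$$\sum_{z=m}^M(2z-m-M)\phi(z)=\sum_{z=m}^M(2z-m-M)\big(\phi(z)-\phi(m)\big)\le\frac{H^2}{4}\big(\phi(M)-\phi(m)\big).$$

Summing over the classes proves the lemma. □

Let $V_j(h)$ be the sum of the heights of the vertices of $R$ on line $j$, and let $u_t(j)=\langle V_j\rangle_t$. Then $u_t(j)\ge0$ and $u_t(0)=u_t(W)=0$.

**Proposition 4** *For $0<j<W$ and $t\geq 0$,*

$$2u_t(j)-u_t(j-1)-u_t(j+1)\le\frac{nH^2}{2}\big(u_t(j)-u_{t+1}(j)\big).$$

**Proof.** In this proof, sums run over the edges and beads of all the chords on line $j$. Each available bead move has probability $1/(2n)$ and changes $V_j$ by $\pm2$. So

$$PV_j-V_j=\frac1n\sum_b\big(\mathbf 1\{z_b<M_b\}-\mathbf 1\{z_b>m_b\}\big)=-\frac1n\sum_bD_b,$$

and therefore $\sum_b\langle D_b\rangle_t=n\,(u_t(j)-u_{t+1}(j))$.

Next, $\langle h(v)\rangle_t$ is nonnegative for all $v$ and is zero at boundary vertices. In the sum $\sum\kappa_i$, each interior vertex of line $j$ is counted twice, and each vertex of lines $j\pm1$ is subtracted at most once. This gives the first inequality in

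$$2u_t(j)-u_t(j-1)-u_t(j+1)\le\Big\langle\sum\kappa_i\Big\rangle_t\le2\sum_b\langle2z_b-m_b-M_b\rangle_t\le\frac{H^2}{2}\sum_b\langle D_b\rangle_t .$$

The second follows from Lemma 2 and Proposition 1(ii), and the third from Lemma 3. □

### 3.2 The mixing time

**Theorem 5** *Let $R$ be a tileable region of the triangular lattice whose convex hull has area $N$. Assume that $R$ is simply connected, or that its tilings are connected by flips. Then for $0<\epsilon<1$ the Glauber dynamics satisfies*

$$\tau(\epsilon)\le\left\lceil\frac{N^3}{16}\log\frac{N^3}{\epsilon}\right\rceil .$$

*In particular, the bound (1) holds.*

**Proof.** We treat simply connected $R$ here and the other case in Section 3.3. Put

$$S_t=\sum_{j=1}^{W-1}u_t(j),\qquad \Phi_t=\sum_{j=1}^{W-1}j(W-j)\,u_t(j),$$

so that $S_t\le\Phi_t\le W^2S_t/4$. Multiply the inequality of Proposition 4 by $j(W-j)$ and sum over $j$. The weights vanish at $0$ and $W$ and have second difference $-2$, so summation by parts gives

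$$2S_t\le\frac{nH^2}{2}(\Phi_t-\Phi_{t+1}).$$

Using $S_t\ge4\Phi_t/W^2$, then (2) and $n\le N$, we get

$$\Phi_{t+1}\le\Big(1-\frac{16}{nH^2W^2}\Big)\Phi_t\le e^{-16/N^3}\,\Phi_t .$$

The height of an interior vertex lies between the heights of the two ends of its chord, which differ by at most $2H$. Thus $S_0\le nH$ and $\Phi_0\le nHW^2/4\le N^3$.

Finally, $S_t$ is the expectation of $\sum_v(X_t(v)-Y_t(v))$, a nonnegative integer that vanishes only when $X_t=Y_t$. By Proposition 1(i),

$$\Delta(t)\le\Pr(X_t\ne Y_t)\le S_t\le\Phi_t\le N^3e^{-16t/N^3},$$

which is the required bound. □

**Remark 1.** The proof gives $nH^2W^2/16$ in place of the leading factor $N^3/16$. It does not assume that flips connect the tilings of a simply connected region, so it also reproves that fact.

### 3.3 Regions with holes

If flips do not connect $\Omega$, the chain does not converge to $\pi$ and no bound is possible. Suppose that they do, and fix a reference tiling. Its increments may fail to define a single-valued height function, but the proof does not need one.

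A flip at $v$ changes the increments by the gradient of $\pm2\mathbf 1_v$. So the increments of any tiling are the reference increments plus the gradient of a unique even-valued function $\psi$ that vanishes at all boundary vertices. Conversely, every such $\psi$ that produces allowed increments defines a tiling. Use $\psi$ in place of $h$ to define the order and the sums $V_j$. Closure under maximum and minimum, and monotonicity of the chain, follow as before.

The remaining uses of $h$ concern one chord at a time. They take place in the union of the hexagons around the interior vertices of that chord, which is a convex subset of $R$. On this set the reference increments do define a function $h_0$, and we take $h=h_0+\psi$. Since $\langle h(v)\rangle_t=\langle\psi(v)\rangle_t$, the rest of the argument is unchanged. This completes the proof of Theorem 5.

## 4 Other comparison techniques

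**• Comparison of Dirichlet forms.** The proof in [11] rests on the coupling analysis of the tower chain [7, 13]. It converts that mixing time to a spectral gap, compares the two chains by routing towers along paths of flips, and converts the resulting gap back to a mixing time. The last step costs a factor $\log|\Omega|=O(N)$. The factor $H^2$ in Lemma 3 has the same origin as the congestion $H^2$ in [11], since a tower move slides a bead several steps. Here, however, there is no tower chain to construct or couple, and both conversions disappear, together with the factor $\log|\Omega|$.

**• Censoring.** The approach of [2, 3, 8] also avoids the factor $\log|\Omega|$, so the polynomial gain over (1) is essentially known from those papers. That approach analyzes a non-local chain, imitates its updates by long runs of restricted local moves, and invokes [9] to show that the restrictions can only slow convergence. We keep only one elementary ingredient of the censoring theorem, Proposition 1(iii). The imitation step and its error estimates are replaced by the one-line inequality in Lemma 3.

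**• Comparison inequalities.** Fill and Kahn [5] order monotone reversible chains by testing them against pairs of monotone functions, and show that this order is preserved under products. Lemma 3 is an inequality of the same kind. We do not need their theory, because we follow only the expectations $u_t(j)$, which satisfy a closed system of inequalities.

## 5 Conclusions

For lozenge tilings, the curvature computation that motivated tower moves can be applied directly to the single site chain, once it is averaged over the law of the extreme trajectories. We have treated only lozenge tilings. The other applications discussed in [11], namely domino tilings, 3-colorings and the triangulation bound of McShine and Tetali, are not addressed here.

The factor $H^2$ in Lemma 3 allows for the possibility that a bead's interval is as long as a whole chord. Showing that such intervals contribute little to the average would improve the bound, but it would require information about the law of the chain beyond monotonicity.
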